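# The Error of Lasso-based Classification on Concentrated Data: A Short Proof by Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Tiomoko, Schnoor, Seddik, Colin and Virmaux (2022) state a formula for the test error of the Lasso classifier on a mixture of concentrated random vectors, with dimension and sample size of the same order. Their formula is false as printed, and we give a counterexample. We then give a short, self-contained proof of the corrected theorem. It covers their whole class of distributions, every aspect ratio and every choice of minimizer, with bounded class means and a regularization parameter of order $\sqrt n$. One interpolation bounds every convex statistic of the Lasso from below. One leave-one-out inequality bounds its quadratic risk from above. Together, these bounds determine all smooth statistics.

## 1. Introduction

**The Lasso classifier.** The classifier fits labels $\pm1$ by $\ell_1$-penalized least squares and predicts with the sign of the fitted linear form. Theorem 1 of Tiomoko et al. (2022), called *the source* below, expresses its error through the moments of a soft-thresholded Gaussian vector.

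**On the statement to be proved.** Under the assumptions of the source, the error is not a function of the class means and covariances (Section 3.3). The printed theorem therefore cannot be proved, and we prove a corrected one with three changes.

- The error formula retains the law of one projection of the data. It takes the source's form for Gaussian data.
- The source's recursion, whose convergence it leaves open, is replaced by four scalar equations with a unique solution.
- The scales of the means and of the penalty, which the source leaves unspecified, are fixed in (2). Other scales are not treated.

**State of the art.** Gaussian data can be handled by approximate message passing (Bayati & Montanari, 2012; Loureiro et al., 2021) or by Gordon's comparison theorem (Thrampoulidis et al., 2015). Dandi et al. (2023) transfer such results to mixtures whose projections are assumed to be asymptotically Gaussian. Mai & Liao (2024) and Yaakoubi et al. (2026) describe what changes without that assumption, for smooth penalties.

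The closest work is Zhang et al. (2026), who obtain an error formula of the form (6) below for nonsmooth penalties. They allow general covariances and smooth losses of bounded slope, which excludes the squared loss. They assume a Poincaré inequality and, for the Lasso, anti-concentration of every projection. Their proof uses a Hamilton–Jacobi equation in $p+2$ auxiliary variables, a Stein-kernel central limit theorem along an interpolation path, and a separate coupling at the end of the path.

**Contributions.** The present proof is simpler in three respects.

- The interpolation tracks only the optimal value and has one scalar parameter. It needs neither a Gaussian comparison theorem nor message passing.
- The covariance of the Lasso is never expanded. The only central limit theorem used is the classical one for independent summands.
- The lack of strong convexity when $p>n$ is handled by a one-sided inequality that needs no anti-concentration.

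**Outline.** Section 2 sets up the model. Section 3 states the theorem and compares it with the source, and Section 4 applies it to tuning. The appendix contains the full proof and uses no lemma of the source.

**Related work.** Several ingredients are borrowed. Trading samples for a Gaussian linear term is the scheme of Zhang et al. (2026). Lemma 2 plays the role of their one-sample expansion, and no priority is claimed for it. The leave-one-out method follows El Karoui et al. (2013), and the endpoint of our interpolation is Gordon's auxiliary problem. The functional in Lemma 1 is adapted from Celentano et al. (2020).

Counting nearly active coordinates appears in Miolane & Montanari (2021) and, for leave-one-out purposes, in Auddy et al. (2023). Proposition 2 is a one-sided form of generalized cross-validation; compare Bellec (2025). Lemma 4 combines the usual Marchenko–Pastur computation with concentration of traces as in Guionnet & Zeitouni (2000).

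**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|w\|_0$ counts nonzero entries. The $i$th basis vector is $\mathbf 1_i$. The standard normal distribution function is $\Phi$. The soft threshold $S_t(z)=\operatorname{sign}(z)(|z|-t)_+$ acts entrywise. Constants $C,c>0$ do not depend on $n$, and "w.h.p." means with probability tending to one.

## 2. Model and Assumptions

### 2.1. The Classification Problem

The matrix $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ has $n_\ell$ columns in class $\ell\in\{1,2\}$, with label $y_i=(-1)^\ell$. Put $\pi_\ell=n_\ell/n$. Let $\omega^\star$ be any measurable choice of a minimizer of $L+\rho_0$, where

$$L(w)=\frac1{2n}\|y-X^\top w\|^2,\qquad \rho_0(w)=\frac\lambda n\|w\|_1. \tag{1}$$

The limit of the iterative soft-thresholding algorithm is one such choice. With $x^{(\ell)}$ an independent test point of class $\ell$, the classification error is

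$$\varepsilon=\frac12\sum_{\ell=1}^2\mathbb P\big((-1)^\ell\,\omega^{\star\top}x^{(\ell)}\le0\big).$$

### 2.2. The Large-Dimensional Regime

The two assumptions are those of the source.

**Assumption 1 (Growth).** As $n\to\infty$, $p/n\to c_0\in(0,\infty)$ and $\pi_\ell\to c_\ell\in(0,1)$.

**Assumption 2 (Concentration).** The columns of $X$ are independent. Those of class $\ell$ share one law, with mean $\mu_\ell$ and covariance $I_p$. Every function $f$ that is 1-Lipschitz for the Frobenius norm satisfies

$$\mathbb P\big(|f(X)-\operatorname{med}f(X)|\ge t\big)\le Ce^{-ct^2}\qquad(t>0).$$

Throughout, the parameters are on the scale

$$\|\mu_\ell\|\le C,\qquad c\le\lambda/\sqrt n\le C. \tag{2}$$

On this scale the signal in a score is comparable to its noise, and $\lambda$ is comparable to the noise in a coordinate of $Xy$. Zhang et al. (2026) use the same scale.

## 3. Main Result and Proof Outline

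### 3.1. The Main Steps

Let $h\sim\mathcal N(0,I_p/n)$ be independent of the data. We compare $\omega^\star$ with

$$W=S_{\lambda/(nb)}(\nu+\sigma h),\qquad \nu=\sum_\ell\pi_\ell\big((-1)^\ell-m_\ell\big)\mu_\ell, \tag{3}$$

where the scalars $m_1,m_2,\sigma,b$ solve

$$m_\ell=\mu_\ell^\top\mathbb EW,\qquad \sigma^2=\mathbb E\|W\|^2+\sum_\ell\pi_\ell\big((-1)^\ell-m_\ell\big)^2,\qquad b=1-\frac{\mathbb E\|W\|_0}{n}. \tag{4}$$

Write $R_i(w)=\mathbb E(y_i-x_i^\top w)^2$. The population risk is

$$R(w)=\frac1n\sum_iR_i(w)=\|w\|^2+\sum_\ell\pi_\ell\big((-1)^\ell-\mu_\ell^\top w\big)^2.$$

The proof has three steps.

1. We compute the optimal value for an arbitrary convex penalty. Perturbing the penalty gives $\mathbb ET(\omega^\star)\ge\mathbb ET(W)-o(1)$ for convex $T$.
2. We prove the opposite inequality for the single function $R$.
3. For smooth $T$, both $CR+T$ and $CR-T$ are convex. Hence $\mathbb ET(\omega^\star)=\mathbb ET(W)+o(1)$.

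### 3.2. Main Result: The Classification Error

**Theorem 1.** *Under Assumptions 1 and 2 and the scaling (2), system (4) has exactly one solution with $\sigma,b>0$. Put $\bar\omega=\mathbb EW$ and $s^2=\operatorname{tr}\operatorname{Cov}(W)$. Then $s\ge c$, and the following hold.*

*(i) For deterministic unit vectors $a$, both $a^\top(\omega^\star-\bar\omega)$ and $\|\omega^\star-\bar\omega\|^2-s^2$ tend to zero in probability.*

*(ii) For each class $\ell$,*

$$\sup_{t\in\mathbb R}\left|\mathbb P\big(\omega^{\star\top}x^{(\ell)}\le t\big)-\mathbb E\,\Phi\Big(\frac{t-\bar\omega^\top x^{(\ell)}}{s}\Big)\right|\to0. \tag{5}$$

*In particular,*

$$\varepsilon=\frac12\sum_{\ell=1}^2\mathbb E\,\Phi\Big(-\frac{(-1)^\ell\,\bar\omega^\top x^{(\ell)}}{s}\Big)+o(1). \tag{6}$$

Let $\sigma_\omega=(\mathbb EW_j^2)_{j\le p}$, so that $\sigma_\omega^\top\mathbb 1_p=s^2+\|\bar\omega\|^2$. Suppose the two projections $\bar\omega^\top x^{(\ell)}$ are asymptotically Gaussian, as they are for Gaussian mixtures. Then (5) says that the score is asymptotically $\mathcal N(m_\ell,\sigma_\omega^\top\mathbb 1_p)$. With the decision threshold at $(m_1+m_2)/2$, which is zero when $\mu_1=-\mu_2$, the error is

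$$\Phi\left(-\frac{m_2-m_1}{2\sqrt{\sigma_\omega^\top\mathbb 1_p}}\right)+o(1). \tag{7}$$

### 3.3. Comparison With the Printed Statement

**Matching the quantities.** Set $\kappa_\ell=1/b-1$ and $\tau=1/(nb)$ in equations (7)–(8) of the source, taking the sign of the label term from its equation (30). They then give $\bar z=\nu$. Our $\bar\omega$ and $\sigma_\omega$ are its maps $\varphi$ and $\Gamma$, as defined in its Section 3.1, evaluated at $(\tau\lambda,\nu,\sigma^2\mathbb 1_p/n)$. The last two equations of (4) replace its variance and resolvent updates. Its printed error, $\Phi\big((m_2-m_1)/\sigma_\omega^\top\mathbb 1_p\big)$, differs from our (7) by a sign, a factor 2 and a square root.

**A counterexample.** Repairing those misprints is not enough. Take $\mu_\ell=2(-1)^\ell\mathbf 1_1$, $n_1=n_2$, $c_0=1/100$ and $\lambda=\sqrt n$. Let the noise have independent coordinates. The first is either standard Gaussian or uniform on $[-\sqrt3,\sqrt3]$, and the others are standard Gaussian. Both models are Lipschitz images of a Gaussian matrix, so both satisfy Assumption 2.

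Here $\bar\omega=\bar\omega_1\mathbf 1_1$ and $\nu_1=2(1-2\bar\omega_1)$. Lemma 1 below shows that the threshold is $O(n^{-1/2})$. Thus $\bar\omega_1=\nu_1+o(1)$, and $\bar\omega_1\to2/5$. It follows that $\sigma^2=s^2+1/5+o(1)$. Since $s^2\le\sigma^2p/n$, we get $s\le0.045$ for large $n$.

By (6), the error in the Gaussian model is at least $\Phi(-2)-o(1)$. In the uniform model it is at most

$$\Phi\big(-\bar\omega_1(2-\sqrt3)/s\big)+o(1)\le\Phi(-2.3)+o(1).$$

The two models have the same means and covariances, so no formula based only on these can be right for both.

## 4. Application to the Choice of $\lambda$

Theorem 1 holds along every sequence satisfying (2). The remainder in (6) is therefore uniform for $\lambda/\sqrt n$ in a compact subinterval of $(0,\infty)$. Minimizing (6) over a grid in that interval gives an error within $o(1)$ of the best grid point. This statement uses population quantities. It does not justify substituting empirical means, whose squared error is of order $p/n$.

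## 5. Concluding Remarks

The law of the score follows from two one-sided inequalities. The lower bound rests on a value formula valid for every convex penalty. Sparsity is used in the upper bound, where concentration is strong enough to control all $2^p$ possible supports at once.

## References

Auddy, A., Zou, H., Rahnama Rad, K., and Maleki, A. Approximate leave-one-out cross validation for regression with $\ell_1$ regularizers. arXiv:2310.17629, 2023.

Bayati, M. and Montanari, A. The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory*, 58(4), 2012.

Bellec, P. C. The Lasso error is bounded iff its active set size is bounded away from $n$ in the proportional regime. arXiv:2501.02601, 2025.

Bellec, P. C. and Zhang, C.-H. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 49(4), 2021.

Celentano, M., Montanari, A., and Wei, Y. The Lasso with general Gaussian designs with applications to hypothesis testing. arXiv:2007.13716, 2020.

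Dandi, Y., Stephan, L., Krzakala, F., Loureiro, B., and Zdeborová, L. Universality laws for Gaussian mixtures in generalized linear models. arXiv:2302.08933, 2023.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C., and Yu, B. On robust regression with high-dimensional predictors. *PNAS*, 110(36), 2013.

Guionnet, A. and Zeitouni, O. Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.*, 5, 2000.

Loureiro, B., Sicuro, G., Gerbelot, C., Pacco, A., Krzakala, F., and Zdeborová, L. Learning Gaussian mixtures with generalised linear models: precise asymptotics in high-dimensions. arXiv:2106.03791, 2021.

Mai, X. and Liao, Z. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. arXiv:2410.05609, 2024.

Miolane, L. and Montanari, A. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.*, 49(4), 2021.

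Thrampoulidis, C., Oymak, S., and Hassibi, B. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

Tiomoko, M., Schnoor, E., Seddik, M. E. A., Colin, I., and Virmaux, A. Deciphering Lasso-based classification through a large dimensional analysis of the iterative soft-thresholding algorithm. *ICML*, PMLR 162, 2022.

Yaakoubi, C., Louart, C., Tiomoko, M., and Liao, Z. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146, 2026.

Zhang, T., Louart, C., Tiomoko, M., and Liao, Z. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754, 2026.

---

# Appendix

Section A collects routine bounds and solves (4). Sections B.1–B.3 prove the lower bound, Section B.4 proves the upper bound, and Section B.5 combines them.

## A. Preliminaries

### A.1. Consequences of concentration

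In Assumption 2, medians may be replaced by means. Concentration persists when an independent data column or the vector $\sqrt n\,h$ is appended to $X$, as one sees by conditioning on one factor at a time. We use four consequences.

**(F1)** *With probability at least $1-Ce^{-cn}$, $\|X\|\le C\sqrt n$ and $\|h\|\le C$.*

Apply concentration to $a^\top(X-\mathbb EX)a'$ on nets of the two unit spheres, and use $\|\mathbb EX\|\le C\sqrt n$. The bound on $h$ is Gaussian concentration.

**(F2)** *A variable that is bounded in $L^2$, and is $C/\sqrt n$-Lipschitz in $(X,\sqrt n\,h)$ on the set in (F1), differs from its mean by $o(1)$ in $L^1$.*

Apply concentration to a Lipschitz extension from that set.

**(F3)** *For a data vector $x$ and a deterministic matrix $M$, $\mathbb E(x^\top Mx-\operatorname{tr}M)^2\le Cn\|M\|^2$.*

By symmetrizing and splitting, assume $0\preceq M\preceq I$. Then $\|M^{1/2}x\|$ is 1-Lipschitz with mean $O(\sqrt n)$. Its square therefore has variance $O(n)$, and has mean $\operatorname{tr}M+O(1)$.

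**(F4)** *With probability at least $1-Ce^{-cn}$, $\|\omega^\star\|\le C$.*

For a unit vector $w$, the function $\|X^\top w\|$ is 1-Lipschitz and has second moment at least $n$. It thus exceeds $\sqrt n/2$ except with probability $Ce^{-cn}$. For a small constant $\alpha$, the $\alpha n$-sparse unit vectors have a sufficiently fine net of size at most $e^{cn/2}$. By (F1), $\|X^\top w\|\ge\sqrt n/4$ for all of them.

Deleting the $\lfloor\alpha n\rfloor$ largest entries of any $w$ leaves a vector of norm at most $\|w\|_1/\sqrt{\alpha n}$. Hence

$$\sqrt n\,\|w\|\le C\big(\|X^\top w\|+\|w\|_1\big)\quad\text{for all }w.$$

At $w=\omega^\star$ the right side is $O(\sqrt n)$, because $(L+\rho_0)(\omega^\star)\le L(0)=1/2$.

We also record the curvature of the risk. By (2), $R_i\ge c$. Completing the square in $R$ gives

$$\nabla^2R\succeq2I,\qquad \nabla^2\sqrt R\succeq(\min R)\,R^{-3/2}I. \tag{8}$$

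### A.2. The fixed-point system

**Lemma 1.** *System (4) has exactly one solution with $\sigma,b>0$. The numbers $\sigma,b,s$ lie in $[c,C]$, and $\|\nu\|\le C$.*

*Proof.* For a square-integrable function $V$ of $h$ with values in $\mathbb R^p$, define $m_\ell(V)$, $\sigma(V)$ and $\nu(V)$ as in (3)–(4), with $V$ in place of $W$. As in (8), $\sigma(\cdot)$ is strictly convex and at least $c$. Consider the continuous convex functional

$$\mathcal J(V)=\tfrac12\beta(V)^2+\mathbb E\rho_0(V),\qquad \beta(V)=\big(\sigma(V)-\mathbb Eh^\top V\big)_+ .$$

Choose a constant $t$ with $\mathbb E\|S_{t/\sqrt n}(h)\|^2\le1/4$. Then

$$\mathbb Eh^\top V\le t\,\mathbb E\|V\|_1/\sqrt n+\sigma(V)/2.$$

So $\sigma(V)\le C$ on $\{\mathcal J\le\mathcal J(0)\}$, and a minimizer exists by weak compactness.

Every minimizer has $\beta>0$. Otherwise the first term of $\mathcal J$ has zero gradient there, which forces $V=0$, whereas $\beta(0)=1$. Strict convexity of $\sigma(\cdot)$ now makes the minimizer unique.

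The optimality condition is

$$\beta\big(h-(V-\nu)/\sigma\big)\in\tfrac\lambda n\,\partial\|V\|_1\quad\text{a.s.}$$

This says that $V$ has the form (3) with $b=\beta/\sigma$. For any vector of that form, Gaussian integration by parts gives

$$\mathbb Eh_jW_j=\sigma\,\mathbb P(W_j\ne0)/n. \tag{9}$$

Thus $b=\beta/\sigma>0$ is equivalent to the last equation of (4), and solutions of (4) correspond exactly to minimizers.

The bounds on $\sigma$ and $\nu$ follow from the above. Markov's inequality gives

$$1-b\le nb^2\lambda^{-2}\,\mathbb E\|\nu+\sigma h\|^2\le Cb^2,$$

so $c\le b\le1$. The threshold is therefore $O(n^{-1/2})$, and $\mathbb P(W_j\neq0)\ge c$. By (9) and Cauchy–Schwarz, $\operatorname{Var}W_j\ge c/n$. Hence $c\le s\le\sigma$. ∎

The vector $W$ is a $\sigma$-Lipschitz function of $h$. By the Gaussian Poincaré inequality, $\|W\|^2$, $h^\top W$ and $a^\top W$ (for $\|a\|\le C$) have variance $O(1/n)$. Consequently, with errors in $L^1$,

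$$\sqrt{R(W)}-h^\top W=b\sigma+o(1),\qquad \nabla\sqrt R\,(W)=(W-\nu)/\sigma+o(1). \tag{10}$$

Fix a centered closed ball $B$ of constant radius. Choose it so large that, except with probability $Ce^{-cn}$, both $\omega^\star$ and $W$ lie in $B$ at distance more than $\sqrt{p/n}$ from its boundary. Write $\mathbb E_BT(V)=\mathbb E[T(V);\,V\in B]$.

## B. Large-Dimensional Analysis of the Lasso

### B.1. The response to one sample

**Lemma 2.** *Let $\Psi:\mathbb R^p\to B$ be $C$-Lipschitz, and let $x$ be a data vector independent of $h$. Uniformly in $\Psi$ and in bounded $t$,*

$$\mathbb E\big|x^\top\big(\Psi(h+tx/n)-\Psi(h)\big)-t\,h^\top\Psi(h)\big|=O(n^{-1/2}).$$

*Proof.* Let $D$ be the Jacobian of $\Psi$, which exists almost everywhere. Two Gaussian integrations by parts give Stein's second-order identity (Bellec & Zhang, 2021):

$$\mathbb E\Big(h^\top\Psi-\frac{\operatorname{tr}D}n\Big)^2=\frac{\mathbb E\|\Psi\|^2}n+\frac{\mathbb E\operatorname{tr}(D^2)}{n^2}\le\frac Cn.$$

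Together with (F3), it shows that $\Delta(h)=x^\top D(h)x/n-h^\top\Psi(h)$ satisfies $\mathbb E\Delta(h)^2\le C/n$.

We may restrict to $\|x\|\le C\sqrt n$, since the complement contributes an exponentially small amount. Given $x$, the density of $h+\xi x/n$ with respect to the law of $h$ has second moment $\exp(\xi^2\|x\|^2/n)$. This is bounded for $|\xi|\le|t|$. By Cauchy–Schwarz, $\Delta(h+\xi x/n)$ is $O(n^{-1/2})$ in $L^1$.

The same shift changes $h^\top\Psi(h)$ by at most $C(1+\|h\|)/\sqrt n$. It remains to integrate

$$\frac{d}{d\xi}\,x^\top\Psi(h+\xi x/n)=\frac1n\,x^\top D(h+\xi x/n)\,x$$

from $0$ to $t$. By Fubini's theorem, this identity almost surely holds for almost every $\xi$. ∎

### B.2. The optimal value

For a deterministic continuous convex function $\rho$ on $B$, which may depend on $n$, define

$$\mathcal V(\rho)=\max_{\beta\ge0}\ \mathbb E\min_{w\in B}\Big\{\beta\big(\sqrt{R(w)}-h^\top w\big)-\frac{\beta^2}2+\rho(w)\Big\}.$$

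**Proposition 1.** $\ \mathbb E\,\big|\min_B(L+\rho)-\mathcal V(\rho)\big|\to0$.

*Proof.* All minima are over $B$. Normalize $\min\rho=0$. By (F2), it suffices to compare $\mathbb E\min(L+\rho)$ with $\mathcal V(\rho)$. Fix $\delta\in(0,1)$ and add $\delta\|w\|^2$ to $\rho$. This changes both quantities by $O(\delta)$.

*The interpolation.* Let $N_k(w)=\big(\frac1n\sum_{i>k}R_i(w)\big)^{1/2}$, a convex function, and set

$$F_k(w)=\frac1{2n}\sum_{i\le k}(y_i-x_i^\top w)^2+\beta\big(N_k(w)-h^\top w\big)-\frac{\beta^2}2+\rho(w).$$

Put $f_k(\beta)=\mathbb E\min F_k$, and let $\beta_k$ maximize $f_k$ on $[0,\infty)$. Then $\max f_0=\mathcal V(\rho)$. Also $\max f_n=f_n(0)=\mathbb E\min(L+\rho)$, because the minimizer of $L+\rho$ is independent of $h$ and can be inserted in $F_n$.

By strong convexity, the minimizer $w_k$ of $F_k$ is a monotone, $\beta/(2\delta)$-Lipschitz function of $h$. Comparing it with its value at $h=0$ gives $0\le\mathbb Eh^\top w_k\le C\beta/\delta$. The envelope theorem gives

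$$f_k'(\beta)=\mathbb E\big[N_k(w_k)-h^\top w_k\big]-\beta. \tag{11}$$

So $\beta_k\le C$, independently of $\delta$. For $k\le k_*=\lfloor(1-\delta)n\rfloor$ we have $N_k\ge c\sqrt\delta$. For these $k$, it follows that $\beta_k\ge c_\delta>0$ and $f_k'(\beta_k)=0$.

On $B$ we have $N_{k_*}\le C\sqrt\delta$. The last $n-k_*$ losses contribute $O(\delta)$ in expectation at $w_{k_*}$, which is independent of them. Therefore

$$|\max f_{k_*}-\max f_n|\le C\sqrt\delta.$$

Moreover,

$$(f_k-f_{k-1})(\beta_{k-1})\le\max f_k-\max f_{k-1}\le(f_k-f_{k-1})(\beta_k).$$

It thus suffices to prove $(f_k-f_{k-1})(\beta)=o(1/n)$, uniformly for $1\le k\le k_*$ and $\beta\in\{\beta_{k-1},\beta_k\}$. Summing over $k$ and letting $\delta\to0$ will then finish the proof. From here on, constants may depend on $\delta$.

*One step.* Let $G$ be $F_k$ without its $k$th loss. Its minimizer $w=\Psi(h)$ is independent of $x=x_k$. Put

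$$\bar N=\mathbb EN_k(w),\qquad \kappa=\mathbb Eh^\top w/\beta\in[0,C].$$

By strong convexity, $w$ is $C/\sqrt n$-Lipschitz in $(X,\sqrt n\,h)$ on the set in (F1). So (F2) gives $N_k(w)=\bar N+o(1)$ and $h^\top w=\beta\kappa+o(1)$ in $L^1$.

The difference $F_{k-1}-G=\beta R_k/\big(n(N_{k-1}+N_k)\big)$ is $C/n$-Lipschitz on $B$. Hence $\|w_{k-1}-w\|\le C/n$, and

$$n\,\mathbb E(\min F_{k-1}-\min G)=\frac{\beta}{2\bar N}\,\mathbb ER_k(w)+o(1). \tag{12}$$

Next, $w(t)=\Psi\big(h+tx/(\beta n)\big)$ minimizes $G(\cdot)-t\,x^\top(\cdot)/n$. Put $e=y_k-x^\top w$ and $\chi(t)=x^\top(w(t)-w)$. The function $\chi$ is nondecreasing and vanishes at zero. Write the $k$th loss using $z^2/2=\max_t(tz-t^2/2)$. The minimax and envelope theorems give

$$n(\min F_k-\min G)=\max_t\Big\{te-\frac{t^2}2-\int_0^t\chi\Big\}.$$

This maximum lies in $[0,e^2/2]$. It is attained at some $|t|\le|e|$, for which $w_k=w(t)$.

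Apply Lemma 2 conditionally on $x_1,\dots,x_{k-1}$. It gives $\mathbb E\int_{-M}^M|\chi(t)-\kappa t|\,dt\to0$ for every fixed $M$. Since $\mathbb Ee^4\le C$ and $\mathbb Ee^2=\mathbb ER_k(w)$, we obtain

$$n\,\mathbb E(\min F_k-\min G)=\frac1{2(1+\kappa)}\,\mathbb ER_k(w)+o(1). \tag{13}$$

Finally, $\|w_k-w\|\le C|e|\|x\|/n$, so both $w_{k-1}$ and $w_k$ are within $O(n^{-1/2})$ of $w$ in $L^2$. One of $f_{k-1}'(\beta)$ and $f_k'(\beta)$ vanishes. By (11), $\bar N=\beta(1+\kappa)+o(1)$. The right sides of (12) and (13) therefore agree up to $o(1)$, as required. ∎

### B.3. The lower bound for convex statistics

Put

$$U=\frac{nb}{\lambda}(\nu+\sigma h-W)\in\partial\|W\|_1,\qquad v=\frac{b^2\sigma^2}2+\mathbb E\rho_0(W).$$

Take $\beta=b\sigma$ in the definition of $\mathcal V$. By (10), the function $\beta(\sqrt{R(w)}-h^\top w)$ has value $\beta^2+o(1)$ and gradient $-\frac\lambda nU+o(1)$ at $W$. By (8), it is uniformly strongly convex on $B$. Also $\frac\lambda nU^\top W=\rho_0(W)$. So whenever $|\rho|\le C$ on $B$,

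$$\mathcal V(\rho)\ge v+\mathbb E\Big[\min_{w\in B}\Big\{\rho(w)-\frac\lambda nU^\top w+c\|w-W\|^2\Big\};\,W\in B\Big]-o(1). \tag{14}$$

We apply (14) to three penalties.

**The Lasso penalty.** Since $\rho_0(w)\ge\frac\lambda nU^\top w$, we get $\mathcal V(\rho_0)\ge v-o(1)$. Inserting $w=W$ (or $w=0$ if $W\notin B$) and using (10) gives the reverse bound. By Proposition 1,

$$\min_B(L+\rho_0)=v+o(1)\quad\text{in }L^1. \tag{15}$$

**A convex perturbation.** Let $T$ be convex, bounded by $C$ and $C$-Lipschitz on $B$. For $\eta>0$,

$$\eta T(w)+c\|w-W\|^2\ge\eta T(W)-C\eta^2.$$

Evaluate $L+\rho_0+\eta T$ at $\omega^\star$, and use Proposition 1, (14) and (15). This gives

$$v+\eta\,\mathbb E_BT(\omega^\star)\ge v+\eta\,\mathbb E_BT(W)-C\eta^2-o(1).$$

Letting $n\to\infty$ and then $\eta\to0$ yields

$$\mathbb E_BT(\omega^\star)\ge\mathbb E_BT(W)-o(1). \tag{16}$$

Let $r=y-X^\top\omega^\star$, so that $\|r\|\le\sqrt n$. Subtracting (16) with $T=\rho_0$ from (15) gives

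$$\mathbb E\|r\|^2/n\le b^2\sigma^2+o(1). \tag{17}$$

**A penalty with a smaller slope near zero.** Let $u=Xr/\lambda$. By optimality, $u\in\partial\|\omega^\star\|_1$.

**Lemma 3.** *Fix $\theta\in(0,1/2)$ and let $A=\{j:|u_j|\ge1-\theta^2\}$. Then w.h.p. $|A|/n\le1-b+C\theta$, with $C$ independent of $\theta$.*

*Proof.* Put $a=\theta^2/\sqrt n$ and consider the convex penalty

$$\rho(w)=\frac\lambda n\sum_j\big(|w_j|-\theta\min(|w_j|,a)\big).$$

The $j$th summand minus $U_jw_j$ is always at least $-\theta a$, and it is nonnegative if $|U_j|\le1-\theta$. The density of $\nu_j+\sigma h_j$ is at most $C\sqrt n$, so

$$\mathbb P(|U_j|>1-\theta)\le\mathbb P(W_j\ne0)+C\theta.$$

By (14),

$$\mathcal V(\rho)\ge v-\lambda a\theta\,(1-b+C\theta)-o(1).$$

Now add $a\operatorname{sign}(u_j)$ to $\omega^\star_j$ for each $j\in A$. Each of these coordinates grows in modulus by $a$, and the new point lies in $B$ w.h.p. Its penalty is $\rho_0(\omega^\star)+\lambda a(1-\theta)|A|/n$. Since $\nabla L(\omega^\star)=-\lambda u/n$, (F1) shows that its loss is at most

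$$L(\omega^\star)-\lambda a(1-\theta^2)|A|/n+C\theta^4.$$

By (15), therefore,

$$\min_B(L+\rho)\le v-\lambda a\theta(1-\theta)|A|/n+C\theta^4+o_{\mathbb P}(1).$$

Compare the two bounds using Proposition 1, and divide by $\lambda a\theta\ge c\theta^3$. ∎

### B.4. The upper bound for the risk

For $J\subset\{1,\dots,p\}$, let $P^J$ be the orthogonal projection of $\mathbb R^n$ onto the span of the rows of $X$ indexed by $J$.

**Lemma 4.** *W.h.p., simultaneously for all $J$ and all $I\subset\{1,\dots,n\}$,*

$$\sum_{i\in I}P^J_{ii}\le\frac{|I|\,|J|}n+Cn^{5/6}.$$

*Proof.* We may assume $1\le|J|\le n$. Let $Y$ consist of the rows of $X/\sqrt n$ indexed by $J$, and put

$$\gamma=n^{-1/3},\qquad Q=(YY^\top+\gamma)^{-1},\qquad q=\operatorname{tr}Q/n,\qquad H=Y^\top QY\preceq P^J.$$

Let $Q_i$ be the same resolvent with column $Y_i$ removed. The Sherman–Morrison formula gives $H_{ii}=q_i/(1+q_i)$, where $q_i=Y_i^\top Q_iY_i$. It also gives $|\operatorname{tr}Q-\operatorname{tr}Q_i|\le1/\gamma$. By (F3),

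$$\mathbb E\Big|H_{ii}-\frac q{1+q}\Big|\le\frac C{\gamma\sqrt n}=C\sqrt\gamma.$$

Averaging over $i$ shows that $H_{ii}$ is also within $C\sqrt\gamma$ in $L^1$ of $\operatorname{tr}H/n=|J|/n-\gamma q$. If $q\le\gamma^{-1/2}$, this last quantity is at least $|J|/n-\sqrt\gamma$. Otherwise $q/(1+q)\ge1-\sqrt\gamma$. Hence

$$\mathbb EH_{ii}\ge|J|/n-Cn^{-1/6}.$$

Write $H=I_n-\gamma K$ with $K=(Y^\top Y+\gamma)^{-1}$. Then

$$\|dH\|_F\le2\|\gamma K\|\,\|YK\|\,\|dY\|_F\le\gamma^{-1/2}\|dY\|_F.$$

So $\sum_{i\notin I}H_{ii}$ is an $n^{1/6}$-Lipschitz function of $X$. It deviates from its mean by more than $n^{5/6}$ with probability at most $Ce^{-cn^{4/3}}$. Take a union bound over the $2^{n+p}$ pairs $(I,J)$, and use

$$\sum_{i\in I}P_{ii}^J\le|J|-\sum_{i\notin I}H_{ii}.\qquad∎$$

**Proposition 2.** $\ \mathbb E_BR(\omega^\star)\le\mathbb E_BR(W)+o(1)$.

*Proof.* Fix a small $\theta>0$ and a class, with index set $\mathcal C$. Append an independent sample $x_0$ of that class to obtain $\tilde X$. Let $\tilde\omega$ be a Lasso solution for the enlarged sample, with the same $\lambda$, and let $\tilde r$ be its residual. Lemma 4 applies to $\tilde X$, and $P^J$ now refers to this matrix.

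For $i\in\mathcal C$, let $\omega^i$ be the estimator computed from $X$ with $x_0$ in place of $x_i$. Put $\omega^0=\omega^\star$ and $e_i=y_i-x_i^\top\omega^i$. Each pair $(\omega^i,x_i)$ has the law of $(\omega^\star,x_0)$. By (F4) and sub-Gaussian tails, w.h.p. all $\omega^i$ lie in $B$ and all $|e_i|\le\log n$. We work on this event and on those of (F1) and Lemmas 3 and 4.

*A deterministic inequality.* Let $r^i\in\mathbb R^{n+1}$ be the residual of $\omega^i$ with its $i$th entry set to zero. With $d=\tilde X^\top(\tilde\omega-\omega^i)$, we have

$$\tilde r-r^i=e_i\mathbf 1_i-d.$$

The vectors $\tilde X\tilde r/\lambda$ and $\tilde Xr^i/\lambda$ are subgradients of $\|\cdot\|_1$ at $\tilde\omega$ and $\omega^i$. Monotonicity of the subdifferential gives $\|d\|^2\le e_id_i$. It follows that

$$\|\tilde r-r^i\|\le|e_i|. \tag{18}$$

If $J$ contains the supports of $\tilde\omega$ and $\omega^i$, then $d=P^Jd$. So $d_i^2\le P^J_{ii}\|d\|^2\le P_{ii}^Je_id_i$. Since $\tilde r_i=e_i-d_i$,

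$$|\tilde r_i|\ge(1-P^J_{ii})\,|e_i|. \tag{19}$$

*Few indices have large leverage.* By (18), all the subgradients above are within Euclidean distance $C\log n$ of $u=\tilde Xr^0/\lambda$. A subgradient has modulus one on the support. Hence each support has at most $C\theta^{-4}\log^2n$ elements outside $A$.

Call $i\in\mathcal C$ *bad* if $|\tilde r_i|<(1-|A|/n-\theta)|e_i|$. Suppose there is a set $I$ of $\lceil n^{9/10}\rceil$ bad indices. Let $J$ be the union of $A$, the support of $\tilde\omega$, and the supports of $\omega^i$ for $i\in I$. Then $|J|=|A|+o(n)$.

By (19), $P^J_{ii}>|A|/n+\theta$ for every $i\in I$. By Lemma 4, the average of these numbers is at most $|A|/n+o(1)$. This is a contradiction for large $n$.

*Summing the residuals.* The bad indices thus contribute at most $n^{9/10}\log^2n=o(n)$ to $\sum_ie_i^2$. By Lemma 3, and by (18) with $i=0$, w.h.p.

$$(b-C\theta)^2\sum_{i\in\mathcal C}e_i^2\le\sum_{i\in\mathcal C}\tilde r_i^2+o(n)=\sum_{i\in\mathcal C}r_i^2+o(n).$$

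The variables $e_i1_{\{\omega^i\in B\}}$ have bounded fourth moments, so we may take expectations at a cost of $o(n)$. Their second moments are $\mathbb E_BR_i(\omega^\star)$. Adding the two classes and using (17) gives

$$(b-C\theta)^2\,\mathbb E_BR(\omega^\star)\le b^2\sigma^2+o(1).$$

Let $\theta\to0$, and recall that $b\ge c$ and $\mathbb E_BR(W)=\sigma^2+o(1)$. ∎

### B.5. Proof of Theorem 1

Lemma 1 gives existence, uniqueness and $s\ge c$.

Let $T$ have value, gradient and Hessian bounded by $C$ on $B$. By (8), both $CR+T$ and $CR-T$ are convex there. Apply (16) to each and use Proposition 2. This gives

$$\mathbb E_BT(\omega^\star)-\mathbb E_BT(W)\to0. \tag{20}$$

For (i), take $T(w)=(a^\top(w-\bar\omega))^2$ and $T(w)=(\|w-\bar\omega\|^2-s^2)^2$. In both cases $\mathbb ET(W)=O(1/n)$.

For (ii), write $x=x^{(\ell)}$ and fix $t\in\mathbb R$. Since $\|\mathbb Exx^\top\|\le C$, (20) applies to the real and imaginary parts of $T(w)=\mathbb E_xe^{\mathrm it\,w^\top x}$. Hence

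$$\mathbb Ee^{\mathrm it\,\omega^{\star\top}x}-\mathbb Ee^{\mathrm it\,W^\top x}\to0.$$

The coordinates of $W$ are independent, with $\operatorname{Var}W_j\le C/n$ and $\mathbb E|W_j-\bar\omega_j|^3\le Cn^{-3/2}$. Given $x$, the sum $(W-\bar\omega)^\top x$ has variance $\sum_jx_j^2\operatorname{Var}W_j$, which is $s^2+o_{\mathbb P}(1)$ by (F3). The third absolute moments of its terms add up to at most $Cn^{-3/2}\sum_j|x_j|^3=o_{\mathbb P}(1)$. Lyapunov's central limit theorem therefore gives

$$\mathbb Ee^{\mathrm it\,W^\top x}=e^{-t^2s^2/2}\,\mathbb Ee^{\mathrm it\,\bar\omega^\top x}+o(1).$$

Let $Z$ be an independent standard Gaussian. The tight sequences $\omega^{\star\top}x$ and $\bar\omega^\top x+sZ$ thus have the same limit law along any subsequence on which either converges. Each such limit has a bounded density, because $s\ge c$. Convergence of the distribution functions is then uniform, which proves (5). Taking $t=0$ in (5) gives (6). ∎
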